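\documentclass{article}
\usepackage[portrait,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\MLdeg}{MLdeg}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}

\title{A short proof of the maximum likelihood degree formula\\
for the $\beta$-stochastic blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
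\maketitle

\begin{abstract}
The $\beta$-stochastic blockmodel is a log-linear network model with a parameter for each vertex and for each pair of blocks. Bortner, Garbett, Gross, Krawzik, McClain, and Young showed that its maximum likelihood degree is a product of Eulerian numbers. We give a short proof of their theorem that uses only the theorems of B\'ezout and Sard. When there are at least two blocks and the data are generic, one normalization splits the likelihood equations into independent systems, one for each block. A block with $m\geq 2$ vertices contributes the factor $2^m-(m+1)$, because its solutions are the $2^m$ intersection points of $m$ quadrics in $\PP^m$ with the $m+1$ coordinate points removed. The model with one block is a special case of the model with two.
\end{abstract}

\section{Introduction}

A \emph{log-linear model} is parameterized by monomials, so its likelihood equations can be studied with the tools of algebraic geometry \cite{Sul}. Several models for networks are of this kind. One is the \emph{$\beta$-stochastic blockmodel} ($\beta$-SBM), in which the vertices are divided into known blocks, and the sufficient statistic records the degree of each vertex and the number of edges within each block and between each pair of blocks. Goodness-of-fit tests for this model are developed in \cite{KPP}, and Almendra-Hern\'andez, De Loera, and Petrovi\'c \cite{ADP} show that it has a quadratic Markov basis.

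The \emph{maximum likelihood degree} (ML degree) of a model counts the complex solutions of its likelihood equations for generic data \cite{CHKS,HKS}. Work on the ML degrees of toric models includes \cite{ABB}, which compares the ML degree with the degree of the variety by means of the principal $A$-determinant; \cite{AKK}, which proves that the ML degree is multiplicative under toric fiber products of codimension zero; and \cite{CHKO,Old}, which treat scalings of the second hypersimplex, the polytope of the $\beta$-SBM with one block.

Bortner, Garbett, Gross, Krawzik, McClain, and Young \cite{BGG} determined the ML degree of every $\beta$-SBM. For $k\geq 2$ blocks of sizes $n_1,\dots,n_k$, their formula is
\[
\MLdeg(n_1,\dots,n_k)=\prod_{i\,:\,n_i\geq 2}\bigl(2^{n_i}-n_i-1\bigr),
\]
and for one block of size $n\geq 3$ it is $2^{n-1}-n$. Their proof is an induction on the number of blocks with more than one vertex. The inductive step contracts blocks to form two auxiliary models, and constructs a bijection between solution sets by checking the likelihood equations family by family, in both directions. The values of the factors are taken from \cite[Remark 23]{ABB}, which relies on the principal $A$-determinant and on the volume of the hypersimplex. We know of no other proof of the full theorem.

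Here we prove the same theorem (Theorem~\ref{thm:main}) by solving the equations for all blocks at once. When $k\geq2$, scale the vertex parameters so that they sum to $1$ in each block. Each between-block parameter then \emph{equals} the corresponding observed edge count, and no remaining equation involves two different blocks. The system left in one block is counted by B\'ezout's theorem. The proof needs no induction, no contracted models, and no earlier ML degree or volume computation. It also does not use the fact that the quadratic likelihood equations generate the toric ideal.

Several of the ingredients have precedents. The normalization is the one used by Karrer and Newman \cite{KN} for the degree-corrected blockmodel with loops, where it gives the estimates in closed form. From \cite{BGG} we take the reduction of one block to two, and the idea of summing quadratic equations over the vertices outside a block. Subtracting base points from a B\'ezout number is classical, and Boege, Coons, Eur, Maraj, and R\"ottger \cite{BCE} make a count of this kind for Brownian motion models on star trees. Finally, inverting the coordinates turns the quadratic map $q$ of Section~\ref{sec:proof} into the gradient map of the spanning tree polynomial of a cycle, up to a common factor. Cox, Misra, and Semnani \cite[Theorem 2.16]{CMS} find the degree of that map by listing the points of a special fiber.

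Section~\ref{sec:background} describes the model and its likelihood equations, and Section~\ref{sec:main} states the theorem. In Section~\ref{sec:proof} we deduce it from a Decoupling Lemma and a Counting Lemma, which are proved in Sections~\ref{sec:decoupling} and~\ref{sec:counting}.

\section{Background}\label{sec:background}

\subsection{The \texorpdfstring{$\beta$}{beta}-Stochastic Blockmodel}

Let $V$ be a set of $n\geq 2$ vertices, partitioned into nonempty blocks $V_1,\dots,V_k$ of sizes $n_1,\dots,n_k$. A \emph{dyad} is an unordered pair $vw$ of distinct vertices. We write $E$ for the set of dyads, and $E_{ij}=E_{ji}$ for the set of those with one end in $V_i$ and the other in $V_j$. As in \cite{BGG}, the $\beta$-SBM $\M(n_1,\dots,n_k)$ is given by the monomial parameterization
\begin{equation}\label{eq:param}
p_{vw}=\alpha_{ij}\beta_v\beta_w \qquad (v\in V_i,\ w\in V_j,\ v\neq w),
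\end{equation}
where $\alpha_{ij}=\alpha_{ji}$. For $\bp\in\C^E$, put
\[
d_v(\bp)=\sum_{w\neq v}p_{vw},\qquad
e_{ij}(\bp)=\sum_{vw\in E_{ij}}p_{vw},\qquad
c_i(\bp)=\sum_{j\neq i}e_{ij}(\bp).
\]
If $\bp$ is the indicator vector of a graph, these are the degree of $v$, the number of edges in $E_{ij}$, and the number of edges leaving $V_i$. Counting the ends of dyads in $V_i$ gives
\begin{equation}\label{eq:handshake}
\sum_{v\in V_i}d_v(\bp)=2e_{ii}(\bp)+c_i(\bp).
\end{equation}

\subsection{The Likelihood Equations}

Fix a data vector $\bu\in\C^E$, and abbreviate $d_v(\bu)$, $e_{ij}(\bu)$, $c_i(\bu)$ to $d_v$, $e_{ij}$, $c_i$. The \emph{likelihood equations} $L(M)$ of $M=\M(n_1,\dots,n_k)$, in the unknown $\bp\in\C^E$, are
\begin{alignat}{2}
d_v(\bp)=d_v,\quad e_{ij}(\bp)&=e_{ij} &\qquad&\text{for all $v\in V$ and all $i,j$,}\label{eq:linear}\\
p_{va}\,p_{wb}&=p_{wa}\,p_{vb} &&\text{for $v,w$ in a common block and $a,b\in V\setminus\{v,w\}$.}\label{eq:quadratic}
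\end{alignat}
This is the system of \cite[Section 2.2]{BGG}. The equations \eqref{eq:linear} are $A\bp=A\bu$ for the design matrix $A$. Equation \eqref{eq:quadratic} is trivial if $v=w$ or $a=b$, and otherwise the possible positions of $a$ and $b$ give exactly the four families in \cite[Table 1]{BGG}. Every point of the form \eqref{eq:param} satisfies \eqref{eq:quadratic}.

The ML degree $\MLdeg(n_1,\dots,n_k)$ is the number of solutions of $L(M)$ for generic $\bu$, that is, for all $\bu$ in some nonempty Zariski open subset of $\C^E$.

\subsection{Two Classical Theorems}

We use the following special cases of Sard's theorem \cite[Corollary III.10.7]{Har} and B\'ezout's theorem \cite[Proposition 8.4]{Ful}.

\begin{theorem}[Sard]\label{thm:sard}
Let $q:\C^r\to\C^r$ be a polynomial map. For generic $\bd\in\C^r$, the Jacobian matrix of $q$ is invertible at every point of $q^{-1}(\bd)$.
\end{theorem}

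\begin{theorem}[B\'ezout]\label{thm:bezout}
If $m$ quadratic forms on $\C^{m+1}$ have a Jacobian matrix of rank $m$ at each of their nonzero common zeros, then they have exactly $2^m$ common zeros in $\PP^m$.
\end{theorem}

\section{The Main Theorem}\label{sec:main}

We state the theorem in the three parts of \cite[Theorem 3.1]{BGG}.

\begin{theorem}[Bortner, Garbett, Gross, Krawzik, McClain, and Young]\label{thm:main}
The following hold for all integers $k\geq 2$ and $n_1,\dots,n_k\geq 1$.
\begin{enumerate}
\item $\MLdeg(2)=1$, and $\MLdeg(n)=2^{n-1}-n$ for every $n\geq 3$.
\item $\MLdeg(n_1,1)=\MLdeg(n_1+1)$.
\item $\MLdeg(n_1,\dots,n_k)=\prod_{i=1}^k\MLdeg(n_i,1)$.
\end{enumerate}
\end{theorem}

\begin{example}
The model $\M(4,3,2,1)$ has ML degree
\[
\MLdeg(5)\MLdeg(4)\MLdeg(3)\MLdeg(2)=11\cdot 4\cdot 1\cdot 1=44.
\]
\end{example}

\begin{remark}
For $m\geq 2$, the number $\MLdeg(m,1)=2^m-m-1$ is the Eulerian number that counts the permutations of $m$ letters with exactly one ascent.
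\end{remark}

\section{Proof of the Main Theorem}\label{sec:proof}

We begin with the system that a single block contributes. For $m\geq 2$ and $\bd=(d_0,d_1,\dots,d_m)\in\C^{m+1}$, the \emph{block system} $B(\bd)$, in the unknowns $\alpha,\beta_1,\dots,\beta_m$, is
\[
\beta_1+\dots+\beta_m=1,\qquad
\beta_v\bigl(d_0+\alpha(1-\beta_v)\bigr)=d_v\quad(1\leq v\leq m).
\]
Define $q=(q_0,\dots,q_m):\C^{m+1}\to\C^{m+1}$ by
\[
q_v(x_0,\dots,x_m)=x_v\sum_{w\neq v}x_w,
\]
and let $J(x)$ be its Jacobian matrix. Standard basis vectors are denoted by $\varepsilon_v$.

\begin{definition}
A vector $\bd\in\C^{m+1}$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] no entry of $\bd$ is zero,
\item[(A2)] no entry of $\bd$ is the sum of the other entries, and
\item[(A3)] $J(x)$ is invertible whenever $q(x)=\bd$.
\end{itemize}
\end{definition}

By Theorem~\ref{thm:sard}, a generic vector is admissible. Given a model with $k\geq 2$ blocks and data $\bu$, let $N=\{i:n_i\geq 2\}$. For $i\in N$ put
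\[
\bd_i=\bigl(c_i,\ (d_v)_{v\in V_i}\bigr)\in\C^{n_i+1},
\]
where the entry $c_i$ has index $0$. The theorem rests on two lemmas.

\begin{lemma}[Decoupling Lemma]\label{lem:decoupling}
Let $k\geq 2$. Suppose that $c_i\neq 0$ for all $i$ and that $\bd_i$ is admissible for all $i\in N$. Then the solutions of $L(M)$ are in bijection with the tuples consisting of one solution of $B(\bd_i)$ for each $i\in N$.
\end{lemma}

\begin{lemma}[Counting Lemma]\label{lem:counting}
If $m\geq 2$ and $\bd\in\C^{m+1}$ is admissible, then $B(\bd)$ has exactly $2^m-m-1$ solutions.
\end{lemma}

\begin{corollary}\label{cor:product}
If $k\geq 2$, then $\MLdeg(n_1,\dots,n_k)=\prod_{i\in N}(2^{n_i}-n_i-1)$, where an empty product is $1$.
\end{corollary}

\begin{proof}
It suffices to show that a generic $\bu$ satisfies the hypotheses of Lemma~\ref{lem:decoupling}. Each $c_i$ is a nonzero linear form in $\bu$. For $i\in N$, the linear map $\bu\mapsto\bd_i$ sends a dyad $vw$ inside $V_i$ to $\varepsilon_v+\varepsilon_w$, and a dyad leaving $V_i$ at $v$ to $\varepsilon_0+\varepsilon_v$. The sums of two distinct standard basis vectors span $\C^{n_i+1}$, since $n_i+1\geq 3$. So the map is surjective, and $\bd_i$ is admissible for generic $\bu$.
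\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:product} gives $\MLdeg(1,1)=1$ and $\MLdeg(m,1)=2^m-m-1$ for $m\geq 2$, and hence Part~3. Part~1 follows from these values and Part~2.

For Part~2, we compare the model with the single block $V$ to the model with blocks $V\setminus\{z\}$ and $\{z\}$. A nontrivial equation \eqref{eq:quadratic} involves four distinct vertices, and it is unchanged when the pairs $(v,w)$ and $(a,b)$ trade places. One of the two pairs avoids $z$, so the two models have the same quadratic equations. In both models \eqref{eq:linear} is equivalent to the degree equations $d_v(\bp)=d_v$ alone. Indeed, $e_{11}=\frac12\sum_{v\in V}d_v$ in the first model, while $e_{11}=\frac12\sum_{v\in V}d_v-d_z$, $e_{12}=d_z$, and $e_{22}=0$ in the second, and these identities hold for $\bp$ as well as for $\bu$. The two systems therefore have the same solutions.
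\end{proof}

\section{Proof of the Decoupling Lemma}\label{sec:decoupling}

Throughout this section we assume the hypotheses of Lemma~\ref{lem:decoupling}. Call the parameters in \eqref{eq:param} \emph{normalized} if $\sum_{v\in V_i}\beta_v=1$ for every $i$. When $n_i=1$, the set $E_{ii}$ is empty and there is no parameter $\alpha_{ii}$.

\begin{lemma}\label{lem:normalform}
Every solution $\bp$ of $L(M)$ has the form \eqref{eq:param} with normalized parameters.
\end{lemma}

\begin{proof}
For $v\in V_i$ set
\begin{equation}\label{eq:beta}
\beta_v=\frac1{c_i}\sum_{b\notin V_i}p_{vb}.
\end{equation}
Then $\sum_{v\in V_i}\beta_v=c_i(\bp)/c_i=1$. Summing \eqref{eq:quadratic} over $b\notin V_i$ gives
\begin{equation}\label{eq:swap}
p_{va}\,\beta_w=p_{wa}\,\beta_v\qquad\text{for $v,w\in V_i$ and $a\in V\setminus\{v,w\}$.}
\end{equation}

Suppose that $\beta_v=0$ for some $v\in V_i$. Then $n_i\geq 2$, and $\sum_{a\in V_i\setminus\{v\}}p_{va}=d_v\neq0$ by (A1), so $p_{va}\neq 0$ for some $a\in V_i\setminus\{v\}$. By \eqref{eq:swap}, $\beta_w=0$ for all $w\in V_i\setminus\{a\}$, and hence $\beta_a=1$. For each such $w$ and each $b\in V\setminus\{w,a\}$, equation \eqref{eq:swap} gives $p_{wb}=p_{wb}\beta_a=p_{ab}\beta_w=0$, so $d_w=p_{wa}$. Therefore
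\[
d_a=c_i\beta_a+\sum_{w\in V_i\setminus\{a\}}p_{wa}=c_i+\sum_{w\in V_i\setminus\{a\}}d_w,
\]
which contradicts (A2).

Thus no $\beta_v$ is zero. Now \eqref{eq:swap} says that the ratio $p_{va}/(\beta_v\beta_a)$ is the same for two dyads of $E_{ij}$ that share a vertex. Any two dyads of $E_{ij}$ share a vertex with a common third one, so the ratio is a constant $\alpha_{ij}$ on $E_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decoupling}]
By Lemma~\ref{lem:normalform}, we need only consider points $\bp$ of the form \eqref{eq:param} with normalized parameters. All of them satisfy \eqref{eq:quadratic}, so it remains to impose \eqref{eq:linear}.

For $i\neq j$ we have
\[
e_{ij}(\bp)=\alpha_{ij}\Bigl(\sum_{v\in V_i}\beta_v\Bigr)\Bigl(\sum_{w\in V_j}\beta_w\Bigr)=\alpha_{ij},
\]
so the between-block equations say precisely that $\alpha_{ij}=e_{ij}$. Make this substitution. If $V_i=\{v\}$, then $\beta_v=1$, and $d_v(\bp)=c_i=d_v$ holds automatically. If $i\in N$ and $v\in V_i$, then
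\[
d_v(\bp)=\beta_v\bigl(c_i+\alpha_{ii}(1-\beta_v)\bigr).
\]
So the normalization and the degree equations of $V_i$ form the system $B(\bd_i)$ in the unknowns $\alpha_{ii}$ and $(\beta_v)_{v\in V_i}$. The equations $e_{ii}(\bp)=e_{ii}$ follow from the others by \eqref{eq:handshake}.

Hence \eqref{eq:param} maps the tuples of solutions of the systems $B(\bd_i)$ onto the solutions of $L(M)$. This map is injective. The point $\bp$ determines each $\beta_v$ by \eqref{eq:beta}, and $\beta_v\neq0$ by $B(\bd_i)$ and (A1), so $\bp$ also determines $\alpha_{ii}=p_{vw}/(\beta_v\beta_w)$ for $vw\in E_{ii}$.
\end{proof}

\section{Proof of the Counting Lemma}\label{sec:counting}

The idea is to adjoin a coordinate $x_0$ that makes the block system symmetric in $d_0,\dots,d_m$. This coordinate plays the part of the contracted vertex in \cite{BGG}.

\begin{proof}[Proof of Lemma~\ref{lem:counting}]
Let $X\subseteq\PP^m$ be the set of common zeros of the $m$ quadratic forms
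\[
F_v=\frac{q_v}{d_v}-\frac{q_0}{d_0}\qquad(1\leq v\leq m).
\]
Thus $[x]\in X$ if and only if $q(x)$ is a multiple of $\bd$, possibly zero.

\smallskip
\emph{The points of $X$ with $q(x)\neq0$ correspond to the solutions of $B(\bd)$.}
A solution has $\alpha\neq 0$, since otherwise $d_1+\dots+d_m=d_0$, contrary to (A2). The vector $x=(d_0/\alpha,\beta_1,\dots,\beta_m)$ then satisfies $\alpha\,q(x)=\bd$. Conversely, let $[x]\in X$ with $q(x)\neq0$. By (A1), $q_0(x)=x_0(x_1+\dots+x_m)\neq0$, so $[x]$ has a unique representative with $x_1+\dots+x_m=1$. For this representative there is a unique $\alpha$ with $\alpha\,q(x)=\bd$. This equation reads $\alpha x_0=d_0$ and $x_v\bigl(d_0+\alpha(1-x_v)\bigr)=d_v$ for $v\geq1$, so $(\alpha,x_1,\dots,x_m)$ solves $B(\bd)$. The two constructions are inverse to each other.

\smallskip
\emph{The points of $X$ with $q(x)=0$ are the $m+1$ coordinate points.}
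Clearly $q(\varepsilon_a)=0$ for $0\leq a\leq m$. Conversely, let $x\neq0$ and $q(x)=0$, and put $s=x_0+\dots+x_m$. Since $q_v(x)=x_v(s-x_v)$, each nonzero coordinate of $x$ equals $s$. If there are $r$ of them, then $rs=s\neq0$, so $r=1$.

\smallskip
\emph{The set $X$ has $2^m$ points.}
The Jacobian matrix of $F_1,\dots,F_m$ at $x$ has kernel
\[
K=\{y\in\C^{m+1}: J(x)y\in\C\bd\}.
\]
By Theorem~\ref{thm:bezout}, it suffices to show that $K$ is a line whenever $[x]\in X$. If $q(x)\neq0$, rescale $x$ so that $q(x)=\bd$. Then $J(x)$ is invertible by (A3), and $K$ is a line. If $x=\varepsilon_a$, then
\[
(J(x)y)_v=y_v\quad(v\neq a),\qquad (J(x)y)_a=\sum_{v\neq a}y_v.
\]
One entry of $J(x)y$ is the sum of the others, so by (A2) this vector is never a nonzero multiple of $\bd$. Hence $K=\ker J(x)=\C\varepsilon_a$ is again a line.

\smallskip
Therefore $B(\bd)$ has $2^m-(m+1)$ solutions.
\end{proof}

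\begin{remark}
For generic $\bu$ and $k\geq2$, the proofs show that every solution of $L(M)$ has the form \eqref{eq:param} with all parameters nonzero, including $\alpha_{ij}=e_{ij}$ for $i\neq j$. The same is true for $k=1$. This is clear if $n=2$. If $n\geq3$, take the parameters of the two-block model in the proof of Part~2, and replace $\beta_z$ by $\alpha_{12}/\alpha_{11}$. So the count does not change if \eqref{eq:quadratic} is replaced by the condition that $\bp$ lie on the toric variety of the model, or in its dense torus. Theorem~\ref{thm:main} therefore holds with these definitions of the ML degree too, without appeal to \cite{ADP}.
\end{remark}

\end{document}
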